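# Structure-based Transfer Learning When the Agents Have Seen the Target Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure-based transfer learning improves a sparse regression with candidate supports supplied by agents such as large language models. Its guarantees require the supports to be independent of the target sample, which cannot be verified when the agents' training data are undisclosed. We determine the optimal accuracy when the agents may have seen an unidentified fraction $\gamma$ of the $n$ target observations. We assume an isotropic Gaussian design with $p$ predictors, Gaussian noise of known variance $\sigma^2$, a known sparsity bound $s\to\infty$ with $s=o(n\wedge p)$, and at most $t\asymp s$ spurious variables in the supports.

We obtain the minimax rate in probability whenever consistent estimation is possible, and attain it without knowing $\gamma$. For fixed $\gamma\in(0,1)$ and supports that cover the signal, the optimal squared error is of order
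$$\sigma^2\min\{s\log(p/s)/n,\ 1/\log^2(n/s)\}.$$
When the first term is of smaller order, the optimal error is $(2+o(1))\gamma\frac{st}{s+t}\sigma^2\log(p/s)/n$, so no method improves on the Lasso rate. The second term does not involve $p$. Transfer therefore remains consistent in any dimension, even if the agents have seen an unidentified 99% of the sample.

*Keywords:* structure-based transfer learning, data leakage, sample overlap, sparse regression, minimax optimality, large language models

## 1 Introduction

A small study can often borrow a list of relevant variables from earlier work, even when it cannot borrow the data. Ho, Guo and Xu (2026) formalized this as structure-based transfer learning. Agents, typically large language models (LLMs), propose supports for a sparse regression, and the target sample decides how to use them. Under their conditions, good supports remove the factor $\log p$ from the Lasso rate, and hallucinated supports do not worsen that rate.

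This theory treats the supports as fixed before the target sample is drawn. Yet structure is transferred because the source data are hidden, and hidden data may include the target data. LLMs memorize public data sets (Bordt et al., 2024), and published studies share participants (Wray et al., 2013). Ho, Guo and Xu apply their method to a data set from 2011, and they instruct the LLM to avoid sources built on it. We have no evidence that this precaution failed, but a user cannot verify it. We call a target observation *exposed* if the agents have seen it.

Exposure raises two difficulties. First, the target sample refutes a hallucinated variable, but it tends to confirm a variable that was selected on that same sample. Cross-fitting does not remove this effect, because random folds all contain exposed observations. Second, the exposed observations are not identified. If they were, we could discard them, and exposure of half the sample would cost only a constant factor.

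In this paper we determine the cost of unidentified exposure in the isotropic Gaussian model, for supports with $t\asymp s$ spurious variables. For supports that cover the signal, the findings are as follows.

- The full benefit of transfer survives exactly when the exposed fraction is $O(1/\log(p/s)+\sqrt{s/n})$.
- If $n\gg s\log(p/s)\log^2(n/s)$, any fixed exposed fraction brings back the Lasso rate, for every estimator.
- If $s\log(p/s)\gtrsim n$, the target data alone do not permit consistent estimation. With the supports, consistency is possible exactly when the unexposed fraction is $(n/s)^{-o(1)}$.

Three lines of work are close to ours. The first uses LLM knowledge in estimation while guarding against its inaccuracy (Ho, Guo and Xu, 2026; Skinner, Guo and Li, 2026; Zhang et al., 2026). The minimax theorem of Ho, Guo and Xu is the closest result, and it concerns the case of no exposure.

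The second studies selection bias and adaptive data analysis (Ambroise and McLachlan, 2002; Dwork et al., 2015; Russo and Zou, 2016). It bounds the bias of reused data, or prevents it by restricting access to the data. Our bound for least squares is of this kind. Our main question is whether any estimator can undo the bias afterwards.

The third obtains logarithmic rates from extreme quantiles in contamination and missing-data models (Carpentier et al., 2021; Luo and Gao, 2024; Ma et al., 2024). We borrow this use of the tails, although in our model no observation is altered or missing. To our knowledge, no earlier work gives minimax bounds for supports that depend on an unidentified part of the sample.

We make three contributions. We construct an estimator that adapts to both the exposure and the quality of the supports. We prove a matching lower bound, by showing that an agent who only selects columns can imitate one who modifies the exposed rows. Finally, we find the exact minimax constant in the regime where selection bias dominates.

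Section 2 states the problem, Section 3 the method, and Section 4 the results. Section 5 discusses limitations. All proofs are in the Supplementary Material that follows it.

## 2 Problem Setup

We observe $Y=X\beta+\varepsilon$, with rows $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ for $i\in[n]$. Let $S_0=\operatorname{supp}(\beta)$. Agents report supports $S_1,\dots,S_K\subseteq[p]$, where $K\ge1$ is arbitrary, and we put $S=\bigcup_kS_k$. For $T\subseteq[p]$, let $V_T$ be the space of vectors supported on $T$, and let $v_T$ be the projection of $v$ onto $V_T$. The norm $\|\cdot\|$ is Euclidean.

The agents have *exposure at most $\gamma$* if there is a nonrandom set $J\subseteq[n]$, with $|J|\le\gamma n$, such that their report is a measurable function of $(x_i,y_i)_{i\in J}$ and of independent randomness. This function is arbitrary. It may depend on $\beta$, as it must if the agents are to be informative.

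For $\gamma\in[0,1]$ and $\Delta\in[0,\infty]$, let $\mathcal P(\gamma,\Delta)$ be the set of joint laws of $(X,Y,S_1,\dots,S_K)$ with exposure at most $\gamma$ such that, almost surely,
$$
\|\beta\|_0\le s,\qquad |S\setminus S_0|\le t,\qquad \|\beta_{S^c}\|\le\Delta .
$$
Thus $t$ bounds the number of spurious variables, and $\Delta$ bounds the omitted signal. An estimator sees the data and the supports. It sees neither $J$ nor the agents' rule. The loss is $\|\widehat\beta-\beta\|^2$.

For comparison, suppose that $\Delta=0$, that $(1-\gamma)n\gg s$, and that $J$ is disclosed. Least squares on the columns in $S$ and the rows outside $J$ then has loss $O_{\mathbb P}\{\sigma^2s/((1-\gamma)n)\}$. Any larger optimal loss is the cost of not knowing $J$.

## 3 Methodology

Agents can make residuals small on the rows they have seen, but they cannot remove the large residuals of the other rows. An extreme quantile of the residuals therefore cannot understate the true prediction error by much. On the true support, which does not depend on the data, it cannot overstate that error by much either. Our estimator searches for a coefficient vector that is consistent with both facts.

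Write
$$
\Lambda=\log(p/s),\qquad \tau_b(w)=(\sigma^2+\|b-w\|^2)^{1/2},
$$
and define $z_q$ by $\mathbb P(|N(0,1)|>z_q)=q$.

**Algorithm 1.** The inputs are the data, $S$, $s$, $\sigma$ and constants $N_0,r_0,D$. Let $\mathcal G$ be the set of radii $r=2^k\sqrt{N_0s/n}$, $k=0,1,\dots$, with $r\le r_0$. Put $N_r=nr^2/s$.

*Stage 1: basic fits.* Compute the least-squares estimator $\widehat\beta^{\rm LS}$ over $V_S$. Compute the target-only Lasso $\widehat\beta^{\rm L}$, with penalty a sufficiently large constant multiple of $\sigma\sqrt{\Lambda/n}$.

*Stage 2: certification by tails.* For $r\in\mathcal G$, set $q=N_r^{-1/2}$ and
$$
\widehat\tau(w)=z_q^{-1}\min\bigl\{a\ge0:\ \#\{i:|y_i-x_i^\top w|>a\}\le qn\bigr\}.
$$
Call a pair $(T,b)$, with $T\subseteq S$ and $b\in V_T$, *certified* if
$$
\widehat\tau(w)\ge e^{-12r}\tau_b(w)\ \ \text{for all }w\in V_S,
\qquad
\widehat\tau(w)\le e^{12r}\tau_b(w)\ \ \text{for all }w\in V_T. \tag{1}
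$$
Let $\widehat\beta^{\rm C}_r$ be the vector $b$ of any certified pair, or zero if there is none.

*Stage 3: adaptation.* Put $\gamma_1(r)=N_r/\Lambda$ and $\gamma_2(r)=1-(e+N_r)^{-r}$. Define
$$
\widehat\beta_r=\begin{cases}
\widehat\beta^{\rm L},&\gamma_1(r)\ge1,\\
\widehat\beta^{\rm LS},&\gamma_2(r)\le\gamma_1(r)<1,\\
\widehat\beta^{\rm C}_r,&\gamma_1(r)<\gamma_2(r).
\end{cases}
$$
Find the least $r\in\mathcal G$ for which the closed balls with centers $\widehat\beta_{r'}$ and radii $D\sigma r'$, over $r'\in\mathcal G$ with $r'\ge r$, have a common point. Return such a point as $\widehat\beta$.

The numbers $\gamma_1(r)$ and $\gamma_2(r)$ are the exposures that least squares and certification tolerate at accuracy $\sigma r$. Stage 3 is the method of Lepski (1990). The algorithm does not use $\gamma$, $J$ or $\Delta$. Stage 2 involves only the columns in $S$, but we do not claim that it runs in polynomial time.

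## 4 Theoretical Properties

### 4.1 Assumptions

**Assumption 1 (Gaussian design and noise).** The rows $x_i$ are independent $N(0,I_p)$. The errors are independent $N(0,\sigma^2)$ and independent of $X$, with $\sigma>0$ fixed and known.

**Assumption 2 (Dimensions).** We consider sequences with $s\to\infty$, $n/s\to\infty$, $p/s\to\infty$ and $C_0^{-1}\le t/s\le C_0$, for a fixed $C_0$.

Assumption 1 is the model of the minimax theorem of Ho, Guo and Xu, and $t\le C_0s$ is their safety condition. We impose no upper bound on $p$. The parameters $\gamma$ and $\Delta$ may vary along the sequence. Constants $c,C$ depend only on $C_0$ and may change from line to line.

### 4.2 Convergence rate

Put $\ell=\log\frac1{1-\gamma}$, and let $\eta\ge0$ solve
$$
\eta\log(e+n\eta^2/s)=\ell, \tag{2}
$$
with $\eta=\infty$ when $\gamma=1$. For $\gamma<1$, we have $\eta\asymp\ell/\log(e+n\ell^2/s)$. Define
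$$
\psi=\underbrace{\frac sn}_{\text{fitting}}
+\underbrace{\min\Bigl\{\frac{\gamma s\Lambda}{n},\ \eta^2\Bigr\}}_{\text{exposure}}
+\underbrace{\min\Bigl\{\frac{s\Lambda}{n},\ \frac{\Delta^2}{\sigma^2}\Bigr\}}_{\text{omission}} .
$$

**Theorem 1 (Convergence rate).** *Under Assumptions 1 and 2, there are constants $N_0,r_0,D,C$, depending only on $C_0$, such that the output of Algorithm 1 satisfies*
$$
\sup_{\mathcal P(\gamma,\Delta)}\mathbb P\bigl(\|\widehat\beta-\beta\|^2>C\sigma^2\psi\bigr)\longrightarrow0
$$
*along every sequence with $\psi\to0$.*

The fitting and omission terms correspond to the projection and bias terms of Ho, Guo and Xu. The exposure term reflects two limits on what the agents can do. The quantity $\gamma s\Lambda/n$ is the spurious signal they can find among $p$ columns. The quantity $\eta^2$ is the spurious signal they can conceal before the unexposed rows reveal it in the tails.

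### 4.3 Implications: Safety and Improvement

The following statements concern rates in probability, uniformly over the class. Their necessity parts use Theorem 2 below.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold.*

1. *If $s\Lambda=o(n)$, then $\widehat\beta$ attains the Lasso rate $\sigma^2s\Lambda/n$ over $\mathcal P(1,\infty)$.*
2. *The rate $\sigma^2s/n$ is attainable over $\mathcal P(\gamma,0)$ if and only if $\gamma=O(1/\Lambda+\sqrt{s/n})$.*
3. *For fixed $\gamma\in(0,1)$, the optimal rate over $\mathcal P(\gamma,0)$ is $\sigma^2\min\{s\Lambda/n,\ 1/\log^2(n/s)\}$.*
4. *If $s\Lambda/n$ is bounded away from zero, consistent estimation over $\mathcal P(\gamma,0)$ is possible if and only if $\log\frac1{1-\gamma}=o(\log(n/s))$.*

By part 1, safety survives full exposure. By parts 2 and 3, improvement is much more fragile. Part 4 shows the value of knowing $J$: if it is disclosed, the far weaker condition $1-\gamma\gg s/n$ suffices for consistency.

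### 4.4 Minimax optimality

The infima below range over all estimators, including those that know $\gamma$ and $\Delta$.

**Theorem 2 (Minimax lower bound).** *Under Assumptions 1 and 2, for all sequences $\gamma$ and $\Delta$,*
$$
\liminf\ \inf_{\widetilde\beta}\ \sup_{\mathcal P(\gamma,\Delta)}
\mathbb P\bigl(\|\widetilde\beta-\beta\|^2\ge c\sigma^2(\psi\wedge1)\bigr)\ge\tfrac12 .
$$

When the term $\gamma s\Lambda/n$ determines the rate, we also obtain the constant, and a simple estimator attains it.

**Theorem 3 (Exact minimax error).** *Under Assumptions 1 and 2, suppose that*
$$
\gamma\Lambda\to\infty,\qquad s\Lambda=o(n),\qquad \gamma s\Lambda/n=o(\eta^2).
$$
*Put*
$$
R^*=\frac{st}{s+t}\cdot\frac{2\gamma\sigma^2\log(p/s)}{n}.
$$
*Let $\widehat\beta^{\rm ST}$ be obtained by soft-thresholding $\widehat\beta^{\rm LS}$ at level $\frac{t}{s+t}\sigma\sqrt{2\gamma\Lambda/n}$. Then, for every fixed $\theta\in(0,1)$,*
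$$
\sup_{\mathcal P(\gamma,0)}\mathbb P\bigl(\|\widehat\beta^{\rm ST}-\beta\|^2>(1+\theta)R^*\bigr)\to0,
$$
$$
\inf_{\widetilde\beta}\sup_{\mathcal P(\gamma,0)}\mathbb P\bigl(\|\widetilde\beta-\beta\|^2>(1-\theta)R^*\bigr)\to1 .
$$

For fixed $\gamma\in(0,1)$, the three conditions reduce to $s\Lambda\log^2(n/s)=o(n)$. Some such condition is necessary: by Corollary 1, the formula fails when $s\Lambda\log^2(n/s)/n\to\infty$.

## 5 Discussion

In the model studied here, the independence of the supports from the target sample matters as much as their accuracy. Supports that contain every active variable can give no improvement in rate once a fixed fraction of the sample is exposed. Disclosing which observations the agents have seen restores the rate $\sigma^2s/n$, and it requires no source measurements to be shared.

The results have several limits. They are worst-case over the agents' rules, and a given LLM may do less harm. The $\eta^2$ bound relies on Gaussian tails and a known noise level. We do not treat correlated designs or prove upper bounds for $t\gg s$, and we report no numerical study. Whether the $\eta^2$ rate can be attained in polynomial time remains open.

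## Supplementary Material

By rescaling, we take $\sigma=1$. Put $m=s+t$ and $\mu_*=\sqrt{2\gamma\Lambda/n}$. We repeatedly use the bound $\mathbb P(\|Z\|>\sqrt d+x)\le e^{-x^2/2}$ for $Z\sim N(0,I_d)$.

### S1 Least squares under exposure

**Lemma S1.** *Suppose that $\Delta\le1$ and $s\Lambda\le c_0n$, for a small constant $c_0$. With probability tending to one, uniformly over $\mathcal P(\gamma,\Delta)$, we have $\widehat\beta^{\rm LS}=\beta_S+a+a'$, where $a\in V_{S\setminus S_0}$ and*
$$
\|a\|_\infty\le\sqrt{1+\Delta^2}\,\mu_*,\qquad
\|a'\|\le C\sqrt{s/n}+C\sqrt{s\Lambda/n}\,\sqrt s\,\mu_* .
$$

*Proof.* Put $\tau=\sqrt{1+\Delta^2}$. Fix $A\subseteq S_0$ with $\|\beta_A\|\le\Delta$, and let $\xi=\varepsilon+X\beta_A$. This vector is independent of the columns $X_j$, $j\notin A$. For these columns, write
$$
X_j^\top\xi=\|\xi_J\|\zeta_j+\|\xi_{J^c}\|\zeta'_j ,
$$
where the two terms come from the rows in $J$ and in $J^c$. Each of the families $(\zeta_j)$ and $(\zeta'_j)$ consists of independent standard normals; we set a family to zero if its row set is empty. The family $(\zeta'_j)$ is independent of $S$.

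Each of the following five bounds fails with probability at most $e^{-s}$:
$$
\|\xi_J\|\le\tau(\sqrt{\gamma n}+\sqrt{2s}),\qquad \|\xi\|\le C\sqrt n,
$$
$$
\sum_{j\in S\setminus A}\zeta_j'^2\le Cs,\qquad
\sum_{j\in S_0\setminus A}\zeta_j^2\le Cs,\qquad
\sum_{j\notin S_0}(|\zeta_j|-\sqrt{2\Lambda})_+^2\le8s .
$$
For the last one, the inequality $\mathbb P(|\zeta_j|>\sqrt{2\Lambda}+x)\le(s/p)e^{-x^2/2}$ gives
$$
\mathbb E\exp\{(|\zeta_j|-\sqrt{2\Lambda})_+^2/4\}\le1+s/p,
$$
and Markov's inequality applies. With probability at least $1-5(2/e)^s$, the bounds hold for all such $A$. We may then take $A=S_0\setminus S$, for which $Y=X\beta_S+\xi$.

For $j\in S\setminus S_0$, let $a_j$ be $n^{-1}\min(\|\xi_J\|,\tau\sqrt{\gamma n})$ times the value of $\zeta_j$ clipped to $[-\sqrt{2\Lambda},\sqrt{2\Lambda}]$. Then $\|a\|_\infty\le\tau\mu_*$, and
$$
\|n^{-1}X_S^\top\xi-a\|\le C\sqrt{s/n}+\tau\sqrt{2s}\sqrt{2t\Lambda}/n\le C\sqrt{s/n}.
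$$
The singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+x$ of $\sqrt n$, with probability at least $1-2e^{-x^2/2}$. A union bound therefore gives, with probability tending to one,
$$
\max_{|U|\le m}\|X_U^\top X_U/n-I\|_{\rm op}\le C\sqrt{s\Lambda/n}\le\tfrac12 .
$$
The lemma follows from $\widehat\beta^{\rm LS}-\beta_S=(X_S^\top X_S)^{-1}X_S^\top\xi$. ∎

### S2 Certification

We use the relative approximation theorem of Li, Long and Srinivasan (2001), in the form given by Har-Peled and Sharir (2011). Let $q,r\in(0,1/2)$ and $x\ge1$, and consider a class of sets of VC dimension at most $d$. For an independent sample of size $k\ge C\{d\log(1/q)+x\}/(r^2q)$ from a law $P$, with probability at least $1-e^{-x}$, the empirical measure $P_k$ satisfies
$$
|P_k(E)-P(E)|\le r\max\{P(E),q\}\quad\text{for every set }E\text{ in the class.} \tag{3}
$$

**Lemma S2.** *Let $r\le1/16$ and $N=N_r\ge N_0$, with $N_0$ sufficiently large. If $\gamma\le\gamma_2(r)$ and $\Delta\le r$, then $\|\widehat\beta^{\rm C}_r-\beta\|\le Cr$ with probability at least $1-2\exp(-sN^{1/4})$.*

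*Proof.* **Step 1: any two certified vectors are close.** Let $(T,b)$ and $(T',b')$ be certified. By (1), $\tau_{b'}(w)\le e^{24r}\tau_b(w)$ on $V_T$. If $(b'-b)_T\ne0$, take
$$
w=b-\frac{(b'-b)_T}{\|(b'-b)_T\|}.
$$
Then $\tau_b(w)^2=2$ and $\tau_{b'}(w)^2\ge2+2\|(b'-b)_T\|$. Hence $\|(b'-b)_T\|\le e^{48r}-1$. By symmetry, the same bound holds on $T'$. Since $b'-b\in V_{T\cup T'}$, we obtain $\|b'-b\|\le Cr$.

As $\|\beta-\beta_S\|\le r$, it remains to show that $(S\cap S_0,\beta_S)$ is certified with the stated probability.

**Step 2: uniform control of the tails.** The condition on $\gamma$ gives $\ell\le2r\log N$, so $e^\ell\le N^{1/8}$. The number $h=n-|J|\ge ne^{-\ell}$ of unexposed rows thus satisfies $hr^2q\ge sN^{3/8}$.

For $|U|\le m$, consider the sets $\{(x,y):|y-x^\top w|>a\}$ with $w\in V_U$ and $a\ge0$. They are unions of two half-spaces in dimension at most $m+1$, so their VC dimension is at most $Cs$. Apply (3) twice, with failure probability $\exp(-sN^{1/4})$ each time:

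- to all $n$ rows, with $U=S_0$;
- conditionally on $S$, to the unexposed rows, with $U=S$.

Under the law of a single row, $y-x^\top w\sim N(0,\tau_\beta(w)^2)$. By the first application, at most $qn$ absolute residuals exceed $\tau_\beta(w)z_{(1-r)q}$ when $w\in V_{S_0}$. Therefore
$$
z_q\widehat\tau(w)\le z_{(1-r)q}\,\tau_\beta(w),\qquad w\in V_{S_0}.
$$
For $w\in V_S$, the fraction of unexposed absolute residuals above $z_q\widehat\tau(w)$ is at most $qe^\ell$. By the second application, the corresponding probability is at most $q'=qe^\ell/(1-r)$. Therefore
$$
z_q\widehat\tau(w)\ge z_{q'}\,\tau_\beta(w),\qquad w\in V_S .
$$

**Step 3: comparison of quantiles.** The function $e^{z^2/2}\mathbb P(|N(0,1)|>z)$ decreases on $[0,\infty)$. For $q_1<q_2<1$, it follows that $z_{q_1}^2-z_{q_2}^2\le2\log(q_2/q_1)$, and hence
$$
\log(z_{q_1}/z_{q_2})\le\log(q_2/q_1)/z_{q_2}^2 .
$$
For large $N_0$, we have $q'\le N^{-1/4}$, $z_{q'}^2\ge\frac14\log N$ and $\log(q'/q)\le3r\log N$. Consequently $z_{q'}\ge e^{-12r}z_q$. Similarly, $z_{(1-r)q}\le e^rz_q$.

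On $V_S$ we have $\tau_\beta^2=\tau_{\beta_S}^2+\|\beta_{S^c}\|^2$, so $\tau_{\beta_S}\le\tau_\beta\le e^r\tau_{\beta_S}$. Both parts of (1) follow. ∎

### S3 Proof of Theorem 1

If $s\Lambda\le c_0n$, with $c_0$ small, the Lasso of Stage 1 satisfies $\|\widehat\beta^{\rm L}-\beta\|^2\le Cs\Lambda/n$ with probability tending to one, uniformly over $s$-sparse $\beta$ (Bellec, Lecué and Tsybakov, 2018). Take $r_0\le\min(1/16,c_0/2)$.

Let $r_*$ be the least element of $\mathcal G$ with $r_*^2\ge\psi$. It exists eventually because $\psi\to0$, and $r_*^2\le C\psi$ because $\psi\ge s/n$. Consider any $r\in\mathcal G$ with $r\ge r_*$.

If $\gamma_1(r)\ge1$, then $s\Lambda/n\le r^2\le c_0$, so the Lasso has error at most $Cr$.

Otherwise $s\Lambda/n>r^2\ge\psi$, which forces $\Delta\le r$. The exposure term is also at most $r^2$, so (2) gives $\gamma\le\max\{\gamma_1(r),\gamma_2(r)\}$. There are two cases.

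- If $\gamma_1(r)\ge\gamma_2(r)$, then $\gamma_1(r)\ge1-e^{-r}\ge r/2$. Hence $s\Lambda/n\le2r\le c_0$. Also $s\mu_*^2\le2r^2$, so Lemma S1 bounds the error of $\widehat\beta^{\rm LS}$ by $Cr$.
- If $\gamma_1(r)<\gamma_2(r)$, then Lemma S2 bounds the error of $\widehat\beta^{\rm C}_r$ by $Cr$.

The events used for the Lasso and for least squares do not depend on $r$. The remaining failure probabilities sum to at most $\sum_{k\ge0}2\exp(-s2^{k/2})\to0$.

For $D$ large, with probability tending to one, $\beta$ thus lies in every ball of Stage 3 with index $r\ge r_*$. The selected radius is then at most $r_*$. Both $\widehat\beta$ and $\beta$ lie in the ball with index $r_*$, so $\|\widehat\beta-\beta\|\le2Dr_*$. ∎

### S4 Spurious variables that cannot be recognized

The first lemma shows that selecting columns can imitate changing their distribution. The selection rule is a sequential form of the likelihood encoder of Song, Cuff and Poor (2016).

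**Lemma S3.** *Fix $\delta\in(0,1)$. Under a base law $\mathbb B$, let $Z_{a,j}$, $a\in[t]$, $j\in[M]$, be $N(0,I_d)$ vectors and let $j_1,\dots,j_t$ be uniform on $[M]$, all independent. Put $u=t^{-1/2}\sum_aZ_{a,j_a}$. Let $\mathcal K$ be a closed ball centered at zero, of radius at least $\sqrt d+2\sqrt{t\log M}$. Suppose that $F:\mathbb R^d\to(0,\infty)$ satisfies*
$$
\mathbb E_{\mathbb B}[F(u)\mathbf 1\{u\in\mathcal K\}]\ge\tfrac12,
$$
*and that $\log F$ is $(1-\delta)\sqrt{2t\log M}$-Lipschitz on $\mathcal K$. Then some randomized rule for choosing the indices from $Z$ satisfies*
$$
\mathbb E\,\varphi(Z,j)\le2e^{\delta t}\,\mathbb E_{\mathbb B}[F(u)\varphi(Z,j)]+o(1)
$$
*for all $[0,1]$-valued $\varphi$. The remainder depends only on $\delta$ and $M$, and vanishes as $M\to\infty$.*

*Proof.* Compose $F$ with the projection onto $\mathcal K$, and normalize the result to have Gaussian mean one. Call it $F^*$. Then $F^*\le2F$ on $\mathcal K$, and $\log F^*$ has the stated Lipschitz constant on all of $\mathbb R^d$.

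Let $F_a(z_1,\dots,z_a)$ be the expectation of $F^*(t^{-1/2}\sum_{b\le t}z_b)$ over independent standard Gaussian $z_{a+1},\dots,z_t$. Thus $F_0=1$. Having selected the vectors $z_1,\dots,z_{a-1}$, put
$$
L_a(z)=\frac{F_a(z_1,\dots,z_{a-1},z)}{F_{a-1}(z_1,\dots,z_{a-1})},\qquad
\bar L_a=\frac1M\sum_{j}L_a(Z_{a,j}).
$$
Select $j_a=j$ with probability $L_a(Z_{a,j})/(M\bar L_a)$, and set $z_a=Z_{a,j_a}$. By telescoping, the resulting law has density
$$
F^*(u)\Big/\prod_a\bar L_a \tag{4}
$$
with respect to $\mathbb B$.

Condition on the first $a-1$ selections. The variables $L=L_a(Z_{a,j})$ are independent over $j$ and have mean one. Moreover, $\log L_a$ is $k$-Lipschitz with $k=(1-\delta)\sqrt{2\log M}$. By Herbst's argument, $\lambda^{-1}\log\mathbb EL^\lambda$ has derivative at most $k^2/2$ on $(0,\infty)$ (Boucheron, Lugosi and Massart, 2013, Chapter 5). Hence
$$
\mathbb EL^{1+\delta}\le e^{\delta(1+\delta)k^2/2}\le M^{\delta(1-\delta)},\qquad -k^2/2\le\mathbb E\log L\le0 .
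$$
With the Gaussian Poincaré inequality, this gives $(\mathbb E\log^2L)^{1/2}\le k+k^2/2$.

For independent centered $W_j$ and $1\le\alpha\le2$, the inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_jW_j|^\alpha\le2\sum_j\mathbb E|W_j|^\alpha$. Therefore
$$
\mathbb E|\bar L_a-1|^{1+\delta}\le4M^{-\delta^2}.
$$
If $\bar L_a\ge1/2$, then $(\log\bar L_a)_-\le2|\bar L_a-1|$. In all cases, concavity gives $(\log\bar L_a)_-\le M^{-1}\sum_j|\log L_a(Z_{a,j})|$. By Cauchy–Schwarz,
$$
\mathbb E(\log\bar L_a)_-\le2\,\mathbb E|\bar L_a-1|+(k+k^2/2)\,\mathbb P(\bar L_a<1/2)^{1/2}=o(1),
$$
uniformly in $a$ and in the earlier selections. Markov's inequality now gives $\prod_a\bar L_a\ge e^{-\delta t}$ with probability $1-o(1)$.

A union bound over all $M^t$ selections gives $u\in\mathcal K$ with probability at least $1-M^{-t}$. On the intersection of these two events, the density (4) is at most $2e^{\delta t}F(u)$. ∎

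**Lemma S4.** *For each sufficiently small $\delta>0$ there is $c_\delta>0$ with the following property. Suppose that $n\gamma(1-\gamma)\to\infty$ and*
$$
0<\rho\le\min\Bigl\{c_\delta(\eta\wedge1),\ (1-10\delta)\sqrt{2\gamma t\Lambda/n}\Bigr\}. \tag{5}
$$
*Then, with $C$ independent of $\delta$,*
$$
\liminf\ \inf_{\widetilde\beta}\sup_{\mathcal P(\gamma,0)}
\mathbb P\Bigl(\|\widetilde\beta-\beta\|^2>(1-C\delta)\rho^2\frac sm\Bigr)\ge1-\delta .
$$

*Proof.* Since $\eta\le\ell$ and $\ell\wedge1\le2\gamma$, we can make both $\rho$ and $\rho/\gamma$ as small as needed by decreasing $c_\delta$.

**Step 1: a correlation that the exposed rows can carry.** Let $g(v,u)$ be the density of a standard normal pair with correlation $\rho$, relative to an independent pair:
$$
\log g(v,u)=-\tfrac12\log(1-\rho^2)+\frac{2\rho vu-\rho^2(v^2+u^2)}{2(1-\rho^2)} .
$$
Expectations and $L^4$ norms in this step refer to the independent pair. Put $W=1+v^2+u^2$. For $A\ge1$, let $g_A$ be $g$ with both arguments clipped to $[-A,A]$, and define
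$$
H(v)=\mathbb E_u\,g_A(v,u),\qquad \tilde g=g_A/H .
$$
We have $|\log g|\le\rho W$ and $|\log g_A|\le\rho W$. Thus $|g_A-g|\le2\rho We^{\rho W}\mathbf 1\{W>A^2\}$. Since $\mathbb E_ug=1$, it follows that
$$
\|H-1\|_{L^4}\le\|g_A-g\|_{L^4}\le C\rho e^{-A^2/16}.
$$
Jensen's inequality gives $1/H\le e^{2\rho W}$. Hence $\tilde g\le e^{3\rho W}$ and $|\tilde g-g|\le e^{3\rho W}(|g_A-g|+|H-1|)$. Using Cauchy–Schwarz for the first bound, we get
$$
\chi^2:=\mathbb E\frac{(\tilde g-g)^2}{g}\le C\rho^2e^{-A^2/8},\qquad
\mathbb E[u^2\tilde g]\le1+C\rho . \tag{6}
$$
Choose $A^2=C_\delta\log(e+n\rho^2/s)$, with $C_\delta$ large enough that $n\chi^2\le\delta s$. By (2) and (5), for $c_\delta$ small,
$$
|\log\tilde g|\le6\rho A^2\le\delta\ell .
$$

Define $\gamma'$ by $1-\gamma'=e^{-(1-\delta)\ell}$, and put
$$
f=\frac{\tilde g-(1-\gamma')}{\gamma'} . \tag{7}
$$
Then $\mathbb E_uf(v,u)=1$ for every $v$. Also
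$$
1-\frac{1-\gamma'}{\tilde g}\ge1-e^{-(1-2\delta)\ell}\ge(1-2\delta)\gamma .
$$
Thus $f>0$, and almost everywhere
$$
|\partial_u\log f|=\frac{|\partial_u\log\tilde g|}{1-(1-\gamma')/\tilde g}
\le\frac{\rho(|v|+\rho|u|)}{(1-3\delta)\gamma}. \tag{8}
$$

**Step 2: the prior and the agents.** Take $m$ disjoint blocks of $M=\lfloor p/m\rfloor$ predictors each. Then $M\to\infty$ and $\log M\sim\Lambda$. Draw $\omega$ uniformly from the vectors in $\{0,1\}^m$ with $s$ ones. In each block $a$ with $\omega_a=1$, draw an index $j_a$ uniformly. Let $\beta$ equal $\mu=\rho/\sqrt t$ at these $s$ indices and zero elsewhere. Independently, include each row in $J$ with probability $\gamma'$.

The agents compute $\varepsilon_i=y_i-x_i^\top\beta$ for $i\in J$. They choose an index $j_a$ in each of the other $t$ blocks by applying Lemma S3 to the exposed rows of those blocks. They use
$$
F(u)=\prod_{i\in J}f(\varepsilon_i,u_i)
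$$
and the ball $\mathcal K$ of radius $R=2\sqrt{\gamma n/\delta}+2\sqrt{t\log M}$. If the hypotheses of that lemma fail, they choose arbitrarily. Every agent reports $S=\{j_1,\dots,j_m\}$. Each draw of $(\beta,J)$ with $|J|\le\gamma n$ then defines a member of $\mathcal P(\gamma,0)$.

We claim that $|J|\le\gamma n$ and the hypotheses of Lemma S3 hold with probability at least $1-\delta-o(1)$ over $(J,\varepsilon)$.

First, $\gamma-\gamma'\ge\delta\gamma(1-\gamma')$, so Chebyshev's inequality gives
$$
\mathbb P(|J|>\gamma n)\le\{\delta^2n\gamma(1-\gamma)\}^{-1}\to0 .
$$
It follows that $\|\varepsilon_J\|\le(1+\delta)\sqrt{\gamma n}$ with probability tending to one.

Second, $F$ is a probability density relative to the standard Gaussian law on $\mathbb R^J$. By (6) and (7), the mean of $\|u\|^2$ under this density, averaged over $(J,\varepsilon)$, is at most $n(\gamma'+C\rho)\le2\gamma n$. The average mass outside $\mathcal K$ is therefore at most $\delta/2$. That mass exceeds $1/2$ with probability at most $\delta$.

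Third, take $c_\delta$ so small that $2\rho\le\delta^{3/2}$ and $2\rho^2\le\delta\gamma$. By (8) and (5), the Lipschitz constant of $\log F$ on $\mathcal K$ is eventually at most
$$
\frac{\rho(\|\varepsilon_J\|+\rho R)}{(1-3\delta)\gamma}
\le\frac{(1+2\delta)\rho\sqrt{n/\gamma}+\delta\sqrt{t\log M}}{1-3\delta}
\le(1-\delta)\sqrt{2t\log M}.
$$
This proves the claim.

**Step 3: a reference law that hides $\omega$.** Let $\mathbb P$ be the law of $(\omega,j_1,\dots,j_m,X,\varepsilon)$ just constructed. Let $\mathbb P_0$ be the law under which $\omega$ and the indices are uniform, and $X$ and $\varepsilon$ are standard Gaussian, all independent. Under each law, $\beta$, $S$ and $Y=X\beta+\varepsilon$ are the same functions of these variables.

Put $u_i=t^{-1/2}\sum_{a:\omega_a=0}X_{i,j_a}$, and define
$$
\frac{d\widetilde{\mathbb Q}}{d\mathbb P_0}=\prod_{i=1}^n\tilde g(\varepsilon_i,u_i),\qquad
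\frac{d\mathbb Q}{d\mathbb P_0}=\prod_{i=1}^ng(\varepsilon_i,u_i).
$$
By (7), the average of $F$ over $J$ is the first of these densities. Apply Lemma S3 conditionally on $\beta$, $J$, $\varepsilon$ and the entries of $X$ that it does not involve. Then average, and apply Cauchy–Schwarz with $(1+\chi^2)^n\le e^{\delta s}$. For every event $E$,
$$
\mathbb P(E)\le\delta+o(1)+2e^{\delta t}\,\widetilde{\mathbb Q}(E)
\le\delta+o(1)+2e^{\delta m}\,\mathbb Q(E)^{1/2}. \tag{9}
$$

Under $\mathbb Q$, given $\omega$ and $S$, the rows are independent and centered Gaussian, with $x_i\sim N(0,I_p)$. The error $\varepsilon_i$ has variance one. Its covariance is $\mu$ with each spurious variable and zero with every other variable. Consequently
$$
\operatorname{Var}(y_i)=1+s\mu^2,\qquad \operatorname{Cov}(X_{ij},y_i)=\mu\,\mathbf 1\{j\in S\}.
$$
These moments do not involve $\omega$, and neither does the law of $S$. Thus, under $\mathbb Q$, the vector $\omega$ is independent of the observation $(X,Y,S)$.

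**Step 4: the estimation error.** Put $\bar\omega=\omega-(s/m)\mathbf 1$ and $\nu=\|\bar\omega\|^2=st/m$. Let $\alpha=2\delta m/\nu$, so that $\alpha\le C\delta$. For a given estimator, let
$$
E=\{\|\widetilde\beta-\beta\|^2\le(1-\alpha)\mu^2\nu\},\qquad
w_a=\widetilde\beta_{j_a}/\mu-s/m .
$$
On $E$ we have $\|w-\bar\omega\|^2\le(1-\alpha)\nu$. This forces $w\ne0$ and $\langle w/\|w\|,\bar\omega\rangle\ge\sqrt{\alpha\nu}$.

Under $\mathbb Q$, the vector $w$ is independent of $\omega$. The law of $\omega$ is that of independent Bernoulli$(s/m)$ variables conditioned on having sum $s$, an event of probability at least $1/(m+1)$. Hoeffding's inequality gives
$$
\mathbb Q(E)\le(m+1)e^{-2\alpha\nu}=(m+1)e^{-4\delta m}.
$$
By (9), $\mathbb P(E)\le\delta+o(1)$. Finally, $\mu^2\nu=\rho^2s/m$, and the prior gives mass $1-o(1)$ to $\mathcal P(\gamma,0)$. The lemma follows. ∎

### S5 Proofs of Theorems 2 and 3 and Corollary 1

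The classes increase with $\gamma$. In the lower bounds we may therefore replace $\gamma$ by $\min(\gamma,1-s/n)$. This changes $\gamma$ by a factor $1+o(1)$. If it changes $\gamma$ at all, then (2) shows that the new $\eta$ is eventually at least $1/2$. After this replacement, $n\gamma\to\infty$ implies $n\gamma(1-\gamma)\to\infty$.

**Proof of Theorem 2.** By passing to subsequences, we may assume that the same term of $\psi$ is always the largest.

The fitting and omission terms are classical and need no exposure. The Kullback–Leibler divergence between the samples generated by $\beta$ and $\beta'$ is $n\|\beta-\beta'\|^2/2$.

For the fitting term, fix $S=[s]$. The Varshamov–Gilbert bound gives $e^{cs}$ scaled sign vectors on $S$, each of norm $\rho$, with pairwise distances at least $c\rho$. Take $\rho^2$ to be a small multiple of $s/n$.

For the omission term, fix $S=\varnothing$. There are $e^{cs\Lambda}$ vectors that are $s$-sparse, have norm $\rho$, and have pairwise distances at least $c\rho$ (Raskutti, Wainwright and Yu, 2011). Take $\rho^2$ to be a small multiple of $\min(\Delta^2,s\Lambda/n)$. In both cases, Fano's inequality gives the claim.

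If the exposure term is the largest, then $\ell\ge\eta\ge\sqrt{s/n}$, so $n\gamma\to\infty$. Apply Lemma S4 with a small fixed $\delta$ and with equality in (5). Then $\rho^2\ge c\min\{\gamma s\Lambda/n,\eta^2,1\}$. Since $\mathcal P(\gamma,0)\subseteq\mathcal P(\gamma,\Delta)$, the claim follows. ∎

**Proof of Theorem 3.** Apply Lemma S1 with $\Delta=0$. Because $\gamma\Lambda\to\infty$ and $s\Lambda=o(n)$, it gives
$$
\widehat\beta^{\rm LS}=\beta+a+a',\qquad a\in V_{S\setminus S_0},\qquad\|a\|_\infty\le\mu_*,\qquad \|a'\|=o(\sqrt s\,\mu_*).
$$
Soft-threshold $\beta+a$ at level $t\mu_*/m$. The error is at most $t\mu_*/m$ on each coordinate of $S_0$, at most $s\mu_*/m$ on each coordinate of $S\setminus S_0$, and zero elsewhere. The squared error is therefore at most
$$
\frac{st^2+ts^2}{m^2}\,\mu_*^2=R^* .
$$
Soft-thresholding is $1$-Lipschitz and $\|a'\|^2=o(R^*)$. This proves the upper bound.

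For the lower bound, note that $n\gamma\ge\gamma\Lambda\to\infty$. Fix a small $\delta$, and take $\rho=(1-10\delta)\sqrt{2\gamma t\Lambda/n}$. The hypotheses give $\rho=o(\eta\wedge1)$, so (5) holds eventually. By Lemma S4, the worst-case loss exceeds $(1-C\delta)R^*$ with probability at least $1-\delta-o(1)$. Letting $\delta\downarrow0$ completes the proof. ∎

**Proof of Corollary 1.** By Theorems 1 and 2, it suffices to evaluate $\psi$.

Part 1 follows from $\psi\le3s\Lambda/n$, which holds eventually.

For part 2, equation (2) shows that $\eta=O(\sqrt{s/n})$ if and only if $\gamma=O(\sqrt{s/n})$. Also, $\gamma s\Lambda/n=O(s/n)$ if and only if $\gamma=O(1/\Lambda)$.

For part 3, equation (2) gives $\eta\sim\ell/\log(n/s)$ when $\gamma$ is fixed.

For part 4, fix $x>0$. Then $\eta\le x$ if and only if $\ell\le x\log(e+nx^2/s)$, and the right side is asymptotic to $x\log(n/s)$. Thus $\ell=o(\log(n/s))$ implies $\psi\to0$. Otherwise, along a subsequence, $\gamma\to1$ and $\eta$ is bounded away from zero, and hence so is $\psi$. ∎
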